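# Optimal Threshold Labeling in Almost-Linear Time for Non-Convex Task Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold methods for ordinal regression reduce an observation to a real score and cut the real line into $K$ classes. Yamasaki (2023) proposed placing the cuts so as to minimize the empirical task risk, and computed them for $n$ sample points by an $O(nK)$ dynamic program. This cost becomes quadratic on fine ordinal scales, and the known faster methods need a convex or piecewise-linear task loss. In this paper, we show that convexity and linearity can both be dropped. For every task loss made of $s$ polynomial pieces of bounded degree and every $\varepsilon>0$, we find exactly optimal thresholds with $O(snK^{\varepsilon})$ operations, up to logarithmic factors. This gives almost-linear-time global optimization of isotonic regression under the truncated squared loss and Tukey's biweight loss. The same holds, to any inverse-polynomial accuracy, for the Cauchy, Welsch, and fractional-power losses. We also prove that, under the strong exponential time hypothesis, the factor $s$ is necessary and the dynamic program is essentially optimal for general task losses, even for symmetric V-shaped losses with one inflection on each side.

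## 1 Introduction

***Ordinal regression (OR)*** is classification into $K$ classes that carry an order, such as ratings or ages. A ***threshold method*** learns a real-valued ***one-dimensional transformation (1DT)*** of the explanatory variables, and then converts it into a class by means of $K-1$ threshold parameters. Yamasaki (2023) observed that the customary choices of these parameters can be sub-optimal. That paper proposed the ***empirical optimal threshold (EOT) labeling***, which minimizes the empirical task risk for the learned 1DT, and found that it often lowers the test error.

An attraction of the EOT labeling is that it accepts whichever task loss the user cares about, convex or not. Its cost, after sorting, is the $O(nK)$ of a dynamic program of Lin & Li (2006). This is negligible for five classes. It is quadratic when the scale is as fine as the sample, as with prices, durations, or ranks. In that regime the EOT labeling is isotonic regression under the task loss, and the losses that give robustness against gross label errors are non-convex.

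We therefore ask whether the factor $K$ is the price of non-convexity. Our main result (Theorem 2) is that it is not: the factor drops to $K^\varepsilon$ for every piecewise-polynomial loss. Some structure is nevertheless needed, since an arbitrary convex-then-concave function of the prediction error already forces the full factor $K$ (Theorem 1). Table 1 summarizes the results.

Table 1: Cost of the EOT labeling, up to logarithmic factors. The earlier bounds are discussed in Sections 3 and 5.

| Task loss | Earlier bound | This paper |
|---|---|---|
| Convex | $n$ | |
| $s$ linear pieces | $sn$ | the factor $s$ is conditionally necessary |
| $s$ polynomial pieces | $nK$ | $snK^{\varepsilon}$ |
| Cauchy, Welsch, fractional power, to accuracy $K^{-c}$ | $nK$ | $nK^{\varepsilon}$ |
| General convex-then-concave | $nK$ | $nK^{1-\varepsilon}$ is conditionally impossible |

Two findings lead to the algorithm. First, for any block of consecutive sample points, the classes split into almost linearly many intervals, in each of which the block behaves like just two points. Second, the minimum of a fixed function plus a varying polynomial can be located after inspecting very few of its parts, even when the function is known only implicitly. Together, they let us run the dynamic program while writing down almost none of its table.

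## 2 Preliminaries

### 2.1 Formulation of EOT Labeling

Let $[K]=\{1,\dots,K\}$ with $K\ge3$. We are given a sample $\{(\boldsymbol x_i,y_i)\}_{i=1}^n$ with $n\ge2$ and $y_i\in[K]$, a learned 1DT $\bar a$, and a ***task loss*** $\ell(j,k)$ for predicting $j$ when the class is $k$. The EOT labeling uses parameters

$$
\bar{\boldsymbol t}\in\arg\min_{\boldsymbol t\in\mathbb R^{K-1}}\frac1n\sum_{i=1}^n\ell\big(h_{\rm thr}(\bar a(\boldsymbol x_i);\boldsymbol t),y_i\big),\qquad h_{\rm thr}(u;\boldsymbol t)=1+\sum_{k=1}^{K-1}\mathbb 1(u\ge t_k). \tag{1}
$$

Let $\bar a_1<\dots<\bar a_N$ be the distinct values of the 1DT on the sample. Let $g_i(j)$ be the total loss of predicting $j$ for the points with value $\bar a_i$. Then (1) is equivalent to

$$
\min_{1\le h_1\le\dots\le h_N\le K}\ \sum_{i=1}^N g_i(h_i). \tag{2}
$$

Indeed, every threshold labeling is non-decreasing. Conversely, a non-decreasing sequence $(h_i)$ is realized by setting $t_k=\bar a_i$ for the first $i$ with $h_i>k$, and $t_k>\bar a_N$ if there is no such $i$.

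### 2.2 Formulation of Piecewise-Polynomial Task Losses

Fix an integer $r\ge1$. A *polynomial* has integer coefficients and degree at most $r$, and an *interval* is a set of consecutive integers. A ***piecewise-polynomial function*** $f$ on $[K]$ is specified by a partition into intervals, called ***pieces***, with one polynomial for each piece. We write $|f|$ for the number of pieces. Continuity is not required, and auxiliary functions may be $+\infty$ on a piece.

A task loss has ***$s$ pieces*** if each $\ell(\cdot,k)$ is given in this form with at most $s$ pieces. The zero-one, absolute, and squared losses have at most three pieces, as does $\mathbb 1(|j-k|>c)$. So do the ***truncated squared loss*** $\min\{(j-k)^2,c^2\}$ and ***Tukey's biweight loss*** $c^6-\max\{c^2-(j-k)^2,0\}^3$. Rational coefficients are handled by clearing denominators.

For a loss with $s$ pieces, the total $S=\sum_i|g_i|$ is at most $sn$.

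### 2.3 Formulation of Policy of This Study

We take the 1DT as given and study the worst-case cost of solving (2). Let $U\ge1$ bound the absolute values of the input coefficients, and put $L=\lceil\log_2(nKU)\rceil$. We count comparisons of 1DT values and arithmetic operations on $O(L)$-bit integers. Constants in $O(\cdot)$ may depend on $r$ and on fixed exponents such as $\varepsilon$. The notation $\tilde O(\cdot)$ also hides a fixed power of $\log K$.

## 3 Review and Analysis of Existing Algorithms

### 3.1 Dynamic Programming for General Task Losses

Put $v_0=0$ and

$$
v_i(j)=\min_{j'\le j}\{v_{i-1}(j')+g_i(j')\}. \tag{3}
$$

Then $v_i(j)$ is the least cost of labeling the first $i$ values with classes at most $j$, and $v_N(K)$ is the optimum of (2). We call $v_i$ the $i$-th ***row***. The algorithm of Lin & Li (2006), whose optimality is proved by Yamasaki (2023, Theorem 6), amounts to computing all $NK$ entries.

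### 3.2 Separate Optimization for Convex Task Losses

Write $G_{p,q}=g_{p+1}+\dots+g_q$ and $\nabla f(k)=f(k+1)-f(k)$. For a non-decreasing sequence $(h_i)$, let $\tau_k$ be the number of indices with $h_i\le k$. Telescoping gives

$$
\sum_{i=1}^N g_i(h_i)=G_{0,N}(K)-\sum_{k=1}^{K-1}\nabla G_{0,\tau_k}(k). \tag{4}
$$

If every $\ell(\cdot,k)$ is convex, the terms of the last sum have maximizers satisfying $\tau_1\le\dots\le\tau_{K-1}$, so the thresholds can be optimized separately. This principle underlies algorithms with $O(n\log K)$ loss evaluations (Ahuja & Orlin, 2001; see also Hochbaum & Queyranne, 2003) and the parallel algorithm of Yamasaki & Tanaka (2024). It fails without convexity.

**Example 1.** *Take $K=3$, the zero-one loss, and three points whose classes are $3,1,1$ in the order of the 1DT. The only maximizer of $\nabla G_{0,\tau}(2)$ is $\tau=0$. This choice labels every point $3$ and makes two errors, whereas labeling every point $1$ makes one.* $\square$

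### 3.3 Limit of Algorithms for General Task Losses

The ***orthogonal vectors hypothesis (OVH)*** concerns two sets of $m$ vectors in $\{0,1\}^d$. It asserts that, for every $\varepsilon>0$, no algorithm decides in $O(m^{2-\varepsilon}\,{\rm poly}(d))$ time whether some vector of the first set is orthogonal to some vector of the second. It follows from the strong exponential time hypothesis (Williams, 2005).

**Theorem 1.** *Assume the OVH, and let $\varepsilon>0$ and $c\ge1$. No algorithm solves (1) in $O(n^{1+o(1)}K^{1-\varepsilon}+K^c)$ time, and none solves it in $O((n+K)^{2-\varepsilon})$ time. This holds even if the 1DT values are distinct and $\ell(j,k)=\rho(|j-k|)$, where $\rho$ is a table of integers of magnitude $O(K^2)$ that starts at $\rho(0)=0$, is strictly increasing, and is convex up to one point and concave after it.*

Thus polynomial preprocessing of the loss does not help, and neither does a bound on the number of its inflections.

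## 4 Proposal of Almost-Linear-Time Algorithm for EOT Labeling

### 4.1 Main Result

**Theorem 2.** *Fix $r\ge1$ and $\varepsilon>0$. For arbitrary finite piecewise-polynomial functions $g_1,\dots,g_N$ with $S$ pieces in total, Algorithm 1 finds a minimizer of (2) deterministically with $O(SK^\varepsilon L^2)$ operations. In particular, for a task loss with $s$ pieces, the EOT labeling is computed exactly with*

$$O\big(snK^{\varepsilon}\log^2(nKU)\big)$$

*operations, including the sorting.*

Every loss has at most $K$ constant pieces. Under the OVH, Theorem 1 therefore shows that $s$ cannot be replaced by any smaller power of $s$.

Since the degree is an arbitrary constant, the theorem also covers smooth losses to high accuracy.

**Corollary 1.** *Let $\rho:[0,1]\to[0,\infty)$ be bounded and infinitely differentiable on $(0,1]$, with $|\rho^{(m)}(z)|\le C_mz^{-m}$ for every $m\ge1$. Suppose that $\rho$ and each derivative can be evaluated at rational points in time polynomial in the numbers of input and output bits. Let $\ell(j,k)=\rho(|j-k|/K)$. For any constants $c,\varepsilon>0$, thresholds whose empirical task risk is within $K^{-c}$ of the minimum can be computed with $O(nK^\varepsilon\log^2n)$ operations.*

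Examples are $z^p$ for rational $p>0$, the Cauchy loss $\log(1+z^2/\sigma^2)$, and the Welsch loss $1-e^{-z^2/\sigma^2}$, with a fixed rational scale $\sigma$.

These losses, like the truncated squared and biweight losses, are Hölder continuous. Real responses and predictions in $[0,1]$ can therefore be rounded to a grid of polynomial size. It follows that isotonic regression under any of them can be solved to within $n^{-c}$ of its global minimum in $O(n^{1+\varepsilon})$ time.

We describe the algorithm next. The proofs are in Appendices B and C.

### 4.2 Intervals in Which One Cut Suffices

A ***block*** is a set of indices $I=(p,q]=\{p+1,\dots,q\}$, and $S_I=\sum_{i\in I}|g_i|$. A *partition* always divides $[K]$ into intervals, which we call ***cells***. For a partition $\mathcal E$, a function $f$, and a class $j$ in a cell $E$, define

$$
(T_I^{\mathcal E}f)(j)=\min\Big\{f(h_{p+1})+\sum_{i\in I}g_i(h_i)\ \Big|\ \min E\le h_{p+1}\le\dots\le h_q\le j\Big\}. \tag{5}
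$$

This is the recursion (3), started from $f$ and run separately in each cell. Three properties follow directly:

- The operator of a union of consecutive blocks is the composition of their operators.
- $T_I^{\mathcal E}\min\{f,f'\}=\min\{T_I^{\mathcal E}f,\,T_I^{\mathcal E}f'\}$.
- $T_I^{\mathcal F}v_p\ge T_I^{\mathcal E}v_p\ge v_q$ whenever $\mathcal F$ refines $\mathcal E$.

We call an interval $E$ ***simple for $I$*** if it lies within one piece of each $g_i$, $i\in I$, and there is an index $\tau\in I$, its ***cut***, such that

$$
\nabla G_{p,\tau}(k)=\max_{i\in I}\nabla G_{p,i}(k)\qquad\text{whenever }k,k+1\in E.
$$

In view of (4), all the thresholds inside $E$ then prefer the same position in the block. A sub-interval of a simple interval is simple with the same cut.

**Lemma 1.** *If a cell $E\in\mathcal E$ is simple for $I=(p,q]$ with cut $\tau$, then for $j\in E$,*

$$
(T_I^{\mathcal E}f)(j)=\min_{j'\in E,\ j'\le j}\{f(j')+G_{p,\tau}(j')\}+G_{\tau,q}(j). \tag{6}
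$$

**Lemma 2.** *Fix $\delta>0$. Every block $I=(p,q]$ with at most $K$ indices has a partition $\mathcal E_I$ into $O(S_IK^\delta)$ cells that are simple for $I$. It can be computed with $O(S_IK^\delta)$ operations, together with the cut $\tau$ and the polynomials $G_{p,\tau}$ and $G_{\tau,q}$ of each cell.*

For a single index $I=\{i\}$, we take $\mathcal E_I$ to consist of the pieces of $g_i$.

### 4.3 Minimization of an Implicit Function Plus a Polynomial

A ***query*** to a function $u:[K]\to\mathbb Z$ specifies an interval $J$ and a polynomial $P$, and asks for $\min_{j\in J}\{u(j)+P(j)\}$. Given a partition, a query is ***local*** if $J$ lies within one cell.

**Lemma 3.** *Fix $\gamma>0$, and let a partition with $M$ cells be given. Suppose that the values of $u$ and the coefficients of the queries have $O(L)$ bits. Any $m$ queries to $u$, arriving one at a time, can be answered with $O((m+LM)K^\gamma)$ local queries and $O((m+LM)LK^\gamma)$ other operations.*

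Nothing is assumed about the shape of $u$. The reason behind the lemma is that a polynomial which makes $u+P$ nearly minimal in many separate places is almost determined by those places. Such difficult queries resemble one another, so only a few need to be remembered.

### 4.4 Summaries and the Algorithm

Choose an integer $H>7/\varepsilon$, and put $\delta=1/H$, $\gamma=\delta^2$, and $B=\lfloor K^\delta\rfloor+1$. A ***summary*** of a block $I=(p,q]$ consists of $\mathcal E_I$ and an explicitly stored piecewise-polynomial function $\xi_I$ such that

$$
v_q=\min\{\xi_I,\ T_I^{\mathcal E_I}v_p\}. \tag{7}
$$

The second term accounts for labelings that stay inside one cell, and it is never expanded. The function $\xi_I$ accounts for all the other labelings. Its size will be governed by the block alone, however complicated $v_p$ is.

**Lemma 4.** *Given a summary of $I=(p,q]$, consider the common refinement of $\mathcal E_I$ and the pieces of $\xi_I$. A query to $v_q$ that is local for this partition can be answered with $O(1)$ queries to $v_p$ and $O(\log K)$ operations.*

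**Lemma 5.**

(i) *A summary of $\{i\}$ with $|\xi_{\{i\}}|\le|g_i|$ can be computed with $|g_i|$ queries to $v_{i-1}$ and $O(|g_i|)$ operations.*

(ii) *Let a block $I$ with at most $K$ indices be the union of $b\le B$ consecutive blocks $I_e=(p_{e-1},p_e]$ whose summaries are known. Put $X=\sum_e|\xi_{I_e}|+S_IK^{3\delta}$. A summary of $I$ with $|\xi_I|=O(X\log K)$ can be computed with $\tilde O(XK^{3\delta})$ operations and $O(S_IK^{3\delta})$ queries to the rows $v_{p_0},\dots,v_{p_{b-1}}$.*

It is essential that the bound on $|\xi_I|$ multiplies the earlier sizes only by $O(\log K)$, although polynomially many blocks are merged at once.

For $i\ge1$, let $\pi(i)$ be obtained by replacing the lowest non-zero base-$B$ digit of $i$ with zero.

---

**Algorithm 1:** EOT labeling for a piecewise-polynomial task loss

**Input:** The functions $g_1,\dots,g_N$ of Section 2.1.

1. Split the indices into consecutive ***batches*** of size $K$, the last possibly shorter.
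2. For each batch $(o,o+K']$ in order:
   1. Set up the structure of Lemma 3 for the explicitly known row $v_o$. Its cells are $[K]$ if $o=0$, and the singletons otherwise.
   2. For $i=1,\dots,K'$:
      - For each $l=0,1,\dots$ such that $B^l$ divides $i$, compute a summary of the ***aligned block*** $(o+i-B^l,o+i]$ by Lemma 5. For $l\ge1$, merge $B$ aligned blocks of length $B^{l-1}$.
      - Compute a summary of $(o+\pi(i),o+i]$ by merging fewer than $B$ aligned blocks of equal length.
      - Set up the structure of Lemma 3 for $v_{o+i}$. Its local queries are passed to $v_{o+\pi(i)}$ by Lemma 4.
   3. If another batch follows, tabulate $v_{o+K}$ with $K$ queries.
3. Put $h_{N+1}=K$. For $i=N,\dots,1$, use queries to $v_{i-1}$ to find a minimizer $h_i$ of $v_{i-1}+g_i$ on $\{1,\dots,h_{i+1}\}$.

**Output:** The sequence $(h_i)$ and the thresholds that realize it.

---

## 5 Relationship to Other Previous Studies

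For the zero-one loss and distinct 1DT values, (2) is the longest non-decreasing subsequence problem, which takes $O(n\log n)$ time (Fredman, 1975). The closest algorithmic result known to us is a data structure of Boneh et al. (2024), developed for dynamic time warping. It supports range additions of linear functions and running minima in polylogarithmic amortized time. It can therefore execute (3) for piecewise-linear losses, which gives the second row of Table 1. These methods and those of Section 3.2 already cover the four task losses named by Yamasaki (2023). The new content of Theorem 2 is non-convexity combined with curved pieces, where an optimal label need not lie at a breakpoint of any loss.

Bach (2018) minimized non-convex isotonic objectives globally by discretization and submodular optimization, with $nK$ variables. Kolmogorov et al. (2016) and Runge et al. (2023) run related dynamic programs on explicit piecewise representations of the rows, and the latter includes isotonic regression with the truncated squared loss. For $K$ of the order of $n$, we know of no earlier subquadratic worst-case bound for that loss or for Tukey's.

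Several of our ingredients are standard. The identity (4) is the usual threshold decomposition. Bounding envelopes of polynomials by Davenport–Schinzel sequences goes back to Atallah (1985), and the base-$B$ blocks follow Bentley & Saxe (1980). For explicitly listed points, queries like those of Lemma 3 belong to semialgebraic range emptiness searching (Sharir & Shaul, 2011). We give a separate argument because our cells can be inspected only through local queries. Theorem 1 is in the line of the orthogonal-vectors lower bounds for sequence alignment (Abboud et al., 2015; Bringmann & Künnemann, 2015).

## 6 Conclusion and Future Prospect

The EOT labeling can be computed in almost-linear time for every task loss with a bounded number of polynomial pieces of bounded degree, whether or not it is convex. Under the OVH, the linear dependence on the number of pieces is optimal, and the classical dynamic program is essentially optimal for losses without such structure.

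These results are asymptotic. The constants grow quickly with $r$ and $1/\varepsilon$, we report no experiments, and the classical algorithm remains the sensible choice for a few dozen classes. It is open whether $K^\varepsilon$ can be replaced by a power of $\log K$, and whether the method extends from a monotonicity constraint to total-variation penalties.

## References

A. Abboud, A. Backurs, and V. Vassilevska Williams. Tight hardness results for LCS and other sequence similarity measures. In *FOCS*, 2015.

R. K. Ahuja and J. B. Orlin. A fast scaling algorithm for minimizing separable convex functions subject to chain constraints. *Operations Research*, 49, 2001.

M. J. Atallah. Some dynamic computational geometry problems. *Computers & Mathematics with Applications*, 11, 1985.

F. Bach. Efficient algorithms for non-convex isotonic regression through submodular optimization. In *NeurIPS*, 2018.

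J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1, 1980.

I. Boneh, S. Golan, S. Mozes, and O. Weimann. Õptimal dynamic time warping on run-length encoded strings. In *ICALP*, 2024.

K. Bringmann and M. Künnemann. Quadratic conditional lower bounds for string problems and dynamic time warping. In *FOCS*, 2015.

M. L. Fredman. On computing the length of longest increasing subsequences. *Discrete Mathematics*, 11, 1975.

D. S. Hochbaum and M. Queyranne. Minimizing a convex cost closure set. *SIAM Journal on Discrete Mathematics*, 16, 2003.

V. Kolmogorov, T. Pock, and M. Rolinek. Total variation on a tree. *SIAM Journal on Imaging Sciences*, 9, 2016.

H.-T. Lin and L. Li. Large-margin thresholded ensembles for ordinal regression: Theory and practice. In *ALT*, 2006.

V. Runge, T. D. Hocking, G. Romano, F. Afghah, P. Fearnhead, and G. Rigaill. gfpop: An R package for univariate graph-constrained change-point detection. *Journal of Statistical Software*, 106, 2023.

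M. Sharir and H. Shaul. Semialgebraic range reporting and emptiness searching with applications. *SIAM Journal on Computing*, 40, 2011.

E. Szemerédi. On a problem of Davenport and Schinzel. *Acta Arithmetica*, 25, 1974.

R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.

R. Yamasaki. Optimal threshold labeling for ordinal regression methods. *Transactions on Machine Learning Research*, 2023.

R. Yamasaki and T. Tanaka. Parallel algorithm for optimal threshold labeling of ordinal regression methods. arXiv:2405.12756, 2024.

## A Proof of Lower Bound for General Task Losses

*Proof of Theorem 1.* Let $\mathcal A\subseteq\{0,1\}^d$ contain $m$ vectors, and let $\mathcal B=\{\boldsymbol b_1,\dots,\boldsymbol b_{m'}\}\subseteq\{0,1\}^d$. Put

$$w=m'+2,\qquad Z=(d+3)w,\qquad K=4Z+1,\qquad\Lambda=2d+6.$$

**The loss.** Define

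$$
\sigma(z)=\begin{cases}z^2,&0\le z\le Z,\\ 2Z^2-(2Z-z)^2,&Z\le z\le2Z,\\ 2Z^2,&z\ge2Z.\end{cases}
$$

For $z,z'\ge0$ with $z+z'\ge2Z$, we have $\sigma(z)+\sigma(z')\ge2Z^2$, with equality if $z+z'=2Z$.

For $2\le j\le w-1$, put $\theta((l+1)w-j)=b_{j-1,l}$ for $l\in[d]$, and $\theta((d+2)w-j)=-1$. Put $\theta=0$ elsewhere. In particular, $\theta(z)=0$ for $z\le w$ and for $z\ge(d+2)w$. Let

$$\rho(z)=\Lambda z+2\sigma(z)+\theta(z).$$

Then $\rho(0)=0$ and $\rho=O(K^2)$. Since $|\theta|\le1$, the function $\rho$ is strictly increasing. On $[0,Z]$ the second differences of $2\sigma$ equal $4$ and those of $\theta$ are at least $-4$, so $\rho$ is convex there. It is concave on $[Z,\infty)$.

**The sample.** For $\boldsymbol a\in\mathcal A$, let

$$Y_{\boldsymbol a}=\{w,\ (d+2)w,\ 2Z+1\}\cup\{(l+1)w\mid a_l=1\}.$$

Form a group that lists one point of class $y+2Z$ for each $y\in Y_{\boldsymbol a}$, followed by one point of class $y$ for each $y\in Y_{\boldsymbol a}$. Concatenate the groups, and give the points strictly increasing 1DT values. The *excess* of a group is its total loss minus $|Y_{\boldsymbol a}|(2\Lambda Z+4Z^2)$.

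Consider a non-decreasing labeling of a group. Let $h_y\le h'_y$ be the labels of its points of classes $y+2Z$ and $y$. Then

$$|y+2Z-h_y|+|h'_y-y|\ge2Z, \tag{8}$$

with equality exactly when $h_y=h'_y\in[y,y+2Z]$. If (8) is strict for some $y$, the excess is at least $\Lambda-2|Y_{\boldsymbol a}|\ge0$.

Otherwise all labels in the group are equal, because each point of the first half precedes each point of the second. The conditions for $y=w$ and $y=2Z+1$ show that the common label is $2Z+j$ with $j\in[w]$. For such a label, only $\theta$ contributes to the excess. The excess is $0$ for $j\in\{1,w\}$, and $\langle\boldsymbol a,\boldsymbol b_{j-1}\rangle-1$ for the other values of $j$.

If there is no orthogonal pair, every excess is therefore non-negative. If $\langle\boldsymbol a,\boldsymbol b_{j-1}\rangle=0$, label the group of $\boldsymbol a$ with $2Z+j$, the earlier groups with $2Z+1$, and the later groups with $2Z+w$. The total excess is then $-1$. Hence an optimal labeling decides the instance, with $n=O(md)$ and $K=O(m'd)$.

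**Running times.** Taking $m'=m$ excludes the time $O((n+K)^{2-\varepsilon})$. For the other bound, assume $\varepsilon\le1$ and split the second set of $m$ vectors into parts of size at most $\lceil m^{1/c}\rceil$. Solving one instance for each part would take $(m^{2-\varepsilon/c+o(1)}+m^{2-1/c})\,{\rm poly}(d)$ time, contrary to the OVH. $\square$

## B Proof of Lemmas for the Proposed Algorithm

We begin with elementary operations on explicit functions. A sum of functions with $M$ pieces in total has at most $M$ pieces, and a sweep over the breakpoints computes it with $O(M\log K)$ operations.

We use one external result (Szemerédi, 1974). Suppose that a sequence over $M$ symbols has no two equal neighbors, and that its subsequences alternating between two symbols have length bounded by a constant. Then its length is $O(M\log^*M)$.

**Lemma 6.**

(i) *Given a polynomial, an interval in $[K]$ can be split with $O(\log K)$ operations into $O(1)$ intervals on which the polynomial is monotone and has a constant sign in $\{-,0,+\}$. In particular, its minimum and maximum can be found at this cost.*

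(ii) *The minimum of two functions with $M$ pieces in total has $O(M)$ pieces. The running minimum of a function with $M$ pieces, taken from the left or right within each cell of a partition $\mathcal F$, has $O(M+|\mathcal F|)$ pieces. Both can be computed within a factor $O(\log K)$ of these bounds.*

(iii) *The minimum or maximum of $b$ functions with $M$ pieces in total has $O(M\log K)$ pieces, each a restriction of an input piece. It can be computed with $\tilde O(Mb^3)$ operations.*

*Proof.* **(i)** Use induction on the degree. The statement for $\nabla P$ gives $O(1)$ intervals on which $P$ is monotone, and bisection finds the sign changes in each.

**(ii)** For the minimum, overlay the pieces and apply (i) to the differences. For the running minimum, overlay the pieces with $\mathcal F$ and split them into monotone parts. Along the direction of the sweep, the running minimum on each part is first constant and then equal to the function, where either stretch may be empty. Bisection finds the transition.

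**(iii)** Overlay the pieces into at most $M$ intervals, and apply (i) to all pairwise differences on each. On each resulting sub-interval, select the minimizing function of least index. Join adjacent sub-intervals that select the same input piece. This costs $\tilde O(Mb^3)$.

Suppose that two pieces are selected alternately at $j_1<\dots<j_\lambda$. Then $j_2,\dots,j_{\lambda-1}$ belong to both. If either piece is infinite, no alternation occurs on their intersection. Otherwise let $P,P'$ be their polynomials, where $P$ has priority in ties. The function $P-P'-\frac12$ alternates in sign at $j_2,\dots,j_{\lambda-1}$, so $\lambda\le r+3$.

By Szemerédi's bound, the output has $O(M\log^*M)$ pieces. It also has at most $K$ pieces, and hence $O(M\log K)$. The maximum is treated in the same way. $\square$

*Proof of Lemma 1.* Take a sequence admissible in (5), and put $j'=h_{p+1}$. For $j'\le k<j$, let $\tau_k\in I$ be the last index whose label is at most $k$. As in (4),

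$$
\sum_{i\in I}g_i(h_i)=G_{p,q}(j)-\sum_{k=j'}^{j-1}\nabla G_{p,\tau_k}(k)\ \ge\ G_{p,q}(j)-\sum_{k=j'}^{j-1}\nabla G_{p,\tau}(k)=G_{p,\tau}(j')+G_{\tau,q}(j).
$$

Equality is attained by labeling $(p,\tau]$ with $j'$ and $(\tau,q]$ with $j$. $\square$

*Proof of Lemma 2.* We compute the function $\Phi_I=\max_{i\in I}\nabla G_{p,i}$ on $[K-1]$, with each piece tagged by an index that attains the maximum throughout that piece.

Put $H'=\lceil5/\delta\rceil$ and $B'=\lfloor K^{1/H'}\rfloor+1$. Split $I$ recursively into at most $B'$ sub-blocks, so that single indices are reached within $H'$ levels. For a single index, $\Phi_{\{i\}}=\nabla g_i$ has at most $2|g_i|$ pieces. If $I$ is split into blocks $I_e=(p_{e-1},p_e]$, then

$$\Phi_I=\max_e\{\nabla G_{p,p_{e-1}}+\Phi_{I_e}\},$$

and each $\nabla G_{p,p_{e-1}}$ has at most $2S_I$ pieces. Lemma 6 (iii) preserves the tags and gives

$$|\Phi_I|\le O(\log K)\Big(\sum_e|\Phi_{I_e}|+2B'S_I\Big).$$

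The number of levels is constant. Hence $|\Phi_I|=\tilde O(B'S_I)$, and the computation costs $\tilde O(B'^4S_I)=O(S_IK^\delta)$.

Append $K$ to the last piece of $\Phi_I$, and refine the result by the pieces of all $g_i$, $i\in I$. Every cell is then simple, with its tag as its cut.

To obtain the two polynomials of each cell, sweep the cells from left to right. Keep the currently valid polynomials of the $g_i$ at the leaves of a balanced tree of partial sums. Each change of piece and each cell costs $O(\log K)$. $\square$

*Proof of Lemma 3.* Choose a constant integer $D\ge\max\{2r+1,(2r)^{2/\gamma}\}$. A *node* is an interval $((i-1)D^l,iD^l]$ contained in $[K]$. A node with $l\ge1$ has $D$ children of equal length. Every interval is a disjoint union of $O(\log K)$ nodes, so it suffices to answer queries on nodes.

Call a node *active* if it is not contained in a cell. There are $O(M\log K)$ active nodes. On any other node, one local query gives the answer.

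**Procedure at an active node.** Let $W$ be active, with children $W_1,\dots,W_D$. Write

$$\mu_e(P)=\min_{W_e}(u+P),\qquad \|R\|=\max_WR-\min_WR.$$

Since $|W|>r$, the latter is a norm on the $r$-dimensional space of real polynomials of degree at most $r$ modulo constants.

Rank the children by $\mu_e(P)$, breaking ties by position. Let $\Sigma(P)$ be the set of the best $2r+1$ children. Let $\eta(P)$ be the $(2r+1)$-th smallest value of $\mu_e(P)$ minus the smallest.

The node keeps a list, initially empty, of polynomials $P'$ together with their values $\mu_1(P'),\dots,\mu_D(P')$. It handles a query $P$ as follows.

- *Hit.* If some listed $P'$ satisfies $\|P-P'\|\le\eta(P')$, query recursively the best $2r$ children of $P'$, and return the least answer.
- *Miss.* Otherwise, query recursively all $D$ children, add $P$ to the list, and return the least answer.

To see that a hit is answered correctly, let $e^*$ be the best child of $P'$ and let $e$ be an omitted child. Then

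$$
\mu_e(P)\ge\mu_{e^*}(P')+\eta(P')+\min_W(P-P')\ge\mu_{e^*}(P')+\max_W(P-P')\ge\mu_{e^*}(P).
$$

**Polynomials with the same best children are close.** We claim that

$$
\Sigma(P)=\Sigma(P')\ \Longrightarrow\ \|P-P'\|\le C\max\{\eta(P),\eta(P')\},\qquad C=2(r+1)D^r. \tag{9}
$$

Add constants so that $u+P$ and $u+P'$ both have minimum $0$ on $W$. Put $R=P-P'$ and $\eta=\max\{\eta(P),\eta(P')\}$.

Each child in $\Sigma(P)$ contains a point where $u+P\le\eta$. Since $u+P'\ge0$, we have $R\le\eta$ at that point. Symmetrically, the child contains a point where $R\ge-\eta$. By continuity, its real convex hull contains a point $z$ with $|R(z)|\le\eta$.

Take every second one of these $2r+1$ children in order of position. This gives $r+1$ such points at mutual distances at least $|W|/D$. Their Lagrange basis polynomials are bounded in absolute value by $D^r$ on $W$. Hence $|R|\le(r+1)D^r\eta$ on $W$, which proves (9).

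**Each node has $O(L)$ misses.** The values $\eta(P)$ are non-negative integers with $O(L)$ bits. Classify the listed polynomials by $\Sigma(P)$ and by $\lfloor\log_2\eta(P)\rfloor$, with a separate class for $\eta(P)=0$. There are $O(L)$ classes.

If $P$ was listed after $P'$, then $\|P-P'\|>\eta(P')$. By (9), a class with $\eta=0$ has at most one member. In a class with $2^a\le\eta<2^{a+1}$, all mutual distances are greater than $2^a$ and at most $2C\cdot2^a$. Comparing volumes of balls in dimension $r$ shows that such a class has at most $(4C+1)^r=O(1)$ members.

**Total cost.** Call a recursive call *initial* if it comes directly from a query or is made by a miss. There are $O((m+LM)\log K)$ initial calls. Every other call descends from an initial call through hits only. A hit makes $2r$ calls, and the depth is at most $\log_DK$. Each initial call therefore accounts for $O((2r)^{\log_DK})=O(K^{\gamma/2})$ calls.

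A call makes at most one local query. By Lemma 6 (i), it spends $O(L\log K)$ operations on its list. The stated bounds follow. $\square$

*Proof of Lemma 4.* Let $(J,P)$ be the query, and let $E\in\mathcal E_I$ contain $J$ and have cut $\tau$. By (6) and (7), the answer is the smaller of $\min_J(\xi_I+P)$ and

$$
\min_{j'\in E,\ j'\le\max J}\{v_p(j')+G_{p,\tau}(j')+\psi(j')\},\qquad\psi(j')=\min_{j\in J,\ j\ge j'}\{G_{\tau,q}(j)+P(j)\}.
$$

Lemma 6 (i) computes the first quantity. The function $\psi$ is constant to the left of $J$ and is a running minimum of one polynomial on $J$. It has $O(1)$ pieces by Lemma 6 (ii). Since $G_{p,\tau}$ is one polynomial on $E$, each piece of $\psi$ requires one query to $v_p$. $\square$

*Proof of Lemma 5.* **(i)** Query the minimum of $v_{i-1}+g_i$ on each piece of $g_i$. On each piece, let $\xi_{\{i\}}$ be the least answer over the earlier pieces, or $+\infty$ if there are none. Then (7) is just (3).

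**(ii)** Put $J_e=I_e\cup\dots\cup I_b$, so that $J_1=I$. Let $\mathcal F$ be the common refinement of all the partitions $\mathcal E_{I_e}$ and $\mathcal E_{J_e}$. By Lemma 2, $|\mathcal F|=O(BS_IK^\delta)$, and hence $b|\mathcal F|=O(S_IK^{3\delta})$.

*Passing to the common partition.* Fix $e$. Let $F\in\mathcal F$ lie in the cell $E\in\mathcal E_{I_e}$ with cut $\tau$. One query to $v_{p_{e-1}}$ gives

$$
\nu_F=\min_{j'\in E,\ j'<\min F}\{v_{p_{e-1}}(j')+G_{p_{e-1},\tau}(j')\},
$$

where an empty minimum is $+\infty$. On $F$, define $\zeta_e=\min\{\xi_{I_e},\ \nu_F+G_{\tau,p_e}\}$.

The cell $F$ is simple for $I_e$ with the same cut. Splitting the minimum in (6) according to whether $j'\in F$, we obtain

$$
v_{p_e}=\min\{\zeta_e,\ T^{\mathcal F}_{I_e}v_{p_{e-1}}\}. \tag{10}
$$

By Lemma 6 (ii), $|\zeta_e|=O(|\xi_{I_e}|+|\mathcal F|)$. This step makes at most $b|\mathcal F|$ queries in total.

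*Unrolling.* The operators compose and distribute over minima. Thus (10) gives

$$
v_{p_b}=\min\{\xi_I,\ T^{\mathcal F}_Iv_{p_0}\},\qquad\xi_I:=\min_{1\le e\le b}T^{\mathcal F}_{J_{e+1}}\zeta_e,
$$

where $T^{\mathcal F}_{J_{b+1}}$ is the identity. Since $T^{\mathcal F}_Iv_{p_0}\ge T^{\mathcal E_I}_Iv_{p_0}\ge v_{p_b}$, we may replace $\mathcal F$ by $\mathcal E_I$ in the first equation. This proves (7).

*Size and cost.* For $e<b$, every cell of $\mathcal F$ is simple for $J_{e+1}$. By Lemma 1, computing $T^{\mathcal F}_{J_{e+1}}\zeta_e$ takes one addition, one running minimum, and one more addition, however long $J_{e+1}$ is. The result has $O(|\xi_{I_e}|+|\mathcal F|)$ pieces. The $b$ functions in the definition of $\xi_I$ therefore have $O(X)$ pieces in total. Lemma 6 (iii) gives $|\xi_I|=O(X\log K)$ at cost $\tilde O(XB^3)=\tilde O(XK^{3\delta})$. $\square$

## C Optimality and Running-Time Guarantees of the Proposed Algorithm

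*Proof of Theorem 2.* **Optimality.** Each summary is built from earlier summaries and from queries to earlier rows. By induction on the index, Lemmas 3–5 show that every summary satisfies (7) and that every query is answered exactly.

In Step 3 we find the best piece of $g_i$ with at most $|g_i|$ queries. We then find a minimizer inside it by bisection, with $O(\log K)$ more queries. By (3), $v_i(h_{i+1})=v_{i-1}(h_i)+g_i(h_i)$. Summing over $i$ gives $\sum_ig_i(h_i)=v_N(K)$, so the output is optimal.

**Size of the numbers.** The true entries of all rows have $O(L)$ bits. Within a batch, merges are nested at most $H$ deep. A query is passed on at most $H$ times, because an integer $i\le K<B^H$ has at most $H$ digits. Every polynomial thus arises from input pieces and true row entries through a bounded number of rounds of summation, differencing, and evaluation at a class. All numbers have $O(L)$ bits.

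**Cost of the summaries.** For a batch, let $S'$ be its total number of pieces, increased by $K$ unless it is the first batch. Every batch except the last has at least $K$ pieces, so the values $S'$ sum to at most $2S$.

Since the nesting depth is constant, Lemma 5 gives $|\xi_I|=\tilde O(S_IK^{3\delta})$ for every block that is used. Each index lies in $O(HB)=O(K^\delta)$ such blocks. The summaries of a batch therefore cost $\tilde O(S'K^{7\delta})$ operations, apart from their queries.

For the same reason, the structures of the batch have $\tilde O(S'K^{4\delta})$ cells in total. The queries made directly by Lemma 5, by the tabulation, and by Step 3 also number $\tilde O(S'K^{4\delta})$.

**Cost of the queries.** Define the *depth* of the structure for $v_{o+i}$ as the number of non-zero base-$B$ digits of $i$. A structure of depth $l\ge1$ passes its local queries to one of depth $l-1$. The structure of depth $0$ answers them from the explicit row.

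Let $m_l$ be the total number of queries received at depth $l$, with $m_{H+1}=0$. Lemmas 3 and 4 give

$$
m_l\le\tilde O(S'K^{4\delta})+O(K^\gamma)\big(m_{l+1}+\tilde O(LS'K^{4\delta})\big),
$$

and the second term is absent for $l=H$. Since $H\gamma=\delta$, it follows that $m_l=\tilde O(LS'K^{5\delta})$ for every $l$. By Lemma 3, the structures use $\tilde O(L^2S'K^{5\delta+\gamma})$ operations.

Summing over the batches gives $\tilde O(L^2SK^{7\delta})$, which is $O(L^2SK^\varepsilon)$ because $7\delta<\varepsilon$. Finally, sorting the sample and forming the functions $g_i$ take $O(snL)$ operations. The thresholds are reported in at most $N+1$ runs of equal values. $\square$

*Proof of Corollary 1.* For bounded $K$, use (3) with sufficiently accurate loss values. Otherwise put $\kappa=K^{-\varepsilon/3}$, and choose $r$ with $(r+1)\varepsilon/3>c$.

Cover the distances $1,\dots,K-1$ by $O(\kappa^{-1}\log K)$ disjoint integer intervals, each contained in some $[z,(1+\kappa)z]$ with $z$ its first element. Treat the distance $0$ separately. On each interval, the degree-$r$ Taylor polynomial of $\rho$ at $z/K$ has error at most $C_{r+1}\kappa^{r+1}$. This is below $K^{-c}/4$ for large $K$.

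Expand these polynomials in the predicted class $j$, on each side of the true class. Their coefficients are polynomially bounded in $K$. Rounding the coefficients to a common denominator polynomial in $K$ adds an error of at most $K^{-c}/4$.

We obtain a loss within $K^{-c}/2$ of $\ell$ everywhere, so its minimizer is within $K^{-c}$ of optimal for $\ell$. After clearing the denominator, this loss has $s=O(K^{\varepsilon/3}\log K)$ pieces and $U=K^{O(1)}$. Theorem 2 with the exponent $\varepsilon/3$ gives the stated cost. $\square$
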